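# Loss of gauge and a sharp convergence order in the optimal control of time-periodic eddy current problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the optimal state of a distributed time-periodic eddy current control problem is as regular as the solutions of its state equation. The desired state is divergence-free, and the Coulomb gauge is not imposed as a constraint. We show that the optimal state inherits the gauge for all such desired states only if the conductivity is constant, and we determine the resulting loss of regularity. Consider a convex polyhedron, unit reluctivity, a bounded and uniformly positive conductivity with $|\nabla\sigma(x)|\le C/|x|$, and lowest-order edge elements on quasi-uniform meshes. The forward problem with a divergence-free current of zero time mean converges with a spatial order greater than $1/2$. The optimality system converges with order $1/\sqrt8$. No larger order holds for all these conductivities, even for smooth desired states with a single frequency. For controls of zero time mean, imposing the gauge explicitly restores an order greater than $1/2$ in $L^2$.

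## 1. Introduction

We compare the regularity of a time-periodic eddy current problem with that of its optimality system. Wolfmayr [20] derived functional a posteriori estimates for both. In Section 2 of the arXiv version of that work, the Coulomb gauge $\operatorname{div}(\sigma y)=0$ is included implicitly: the desired state is assumed to be divergence-free, and the optimal state and control are expected to inherit the gauge. This is correct for constant conductivity, the case of the computations in [20]. We ask what the optimality system inherits for variable conductivity, and whether the answer affects its discretization.

The discretization is the multiharmonic finite element method, analyzed for eddy currents in [3]. Robust stability estimates and solvers for the control problem are due to Kolmbauer and Langer [16]. Edge element error estimates for Maxwell control problems with explicit divergence conditions can be found in [22, 23]. Interface singularities of the forward problem are described in [8]. For measurable real coefficients, Morrey estimates for electromagnetic fields follow from the De Giorgi–Nash theorem, see Yin [21] and Alberti [1].

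Our starting point is that the optimality system obeys a different gauge, whose coefficient in the $k$-th mode is the complex function $1+i\sqrt\alpha\,k\omega\sigma$. Here $\alpha$ is the cost parameter and $\omega$ is the frequency. For complex matrix coefficients the De Giorgi–Nash theorem fails [18, 13]. A substitute is the higher integrability theory of Dindoš and Pipher [9], based on the $p$-ellipticity condition of [7, 5]. We use their test function argument for our upper bounds.

The main work lies in the matching lower bound. The examples in [18, 13] are anisotropic. Here the coefficient must be a scalar on the line $1+i\mathbb R_+$, and the singularity must be excited by a desired state. We place resistive and capacitive fibres along two families of conical spirals of opposite handedness. The design was suggested by passive RC networks with voltage gain above one [10]. We realize the fibres by lamination [19], which Faraco [12] used to prove sharpness of gradient integrability for real isotropic equations in the plane.

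For arbitrary bounded, uniformly positive coefficients on a Lipschitz domain, the $L^2$ norm of a gauged forward solution on a ball of radius $r$ is $O(r^s)$ for some $s>1/2$. For the optimal state and control we prove $O(r^{1/\sqrt8})$, and this is the best exponent valid for all conductivities. Under the assumptions stated in the abstract, the same two thresholds govern the finite element error. We are not aware of an earlier result that separates the convergence orders of this state equation and its optimality system.

Sections 2 and 3 introduce the problem and its Fourier modes and settle the inheritance of the gauge. Section 4 contains the local energy estimates. Sections 5 and 6 treat the discretization and its error. The conductor is constructed in Section 7, and sharpness is proved in Section 8. Section 9 concludes.

## 2. Model problem

Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain containing $0$. Let $Q=\Omega\times(0,T)$, $\omega=2\pi/T$ and $\alpha>0$. The conductivity and the reluctivity are measurable functions of $x$ with
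$$0<\underline\sigma\le\sigma\le\overline\sigma,\qquad 0<\underline\nu\le\nu\le\overline\nu .$$
The state equation is
$$\sigma\partial_ty+\operatorname{curl}(\nu\operatorname{curl}y)=u\ \text{ in }Q,\qquad y\times n=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y(T). \tag{1}$$

In the *forward problem*, $u\in L^2(Q)^3$ is a given divergence-free current of zero time mean, and $y$ is the solution of (1) of zero time mean. It satisfies the Coulomb gauge $\operatorname{div}(\sigma y)=0$.

In the *optimal control problem*, a divergence-free desired state $y_d\in L^2(Q)^3$ is given, and
$$\mathcal J(y,u)=\tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{L^2(Q)}^2$$
is minimized subject to (1). As in [20], the optimality system consists of (1), the relation $u=-p/\alpha$, and
$$-\sigma\partial_tp+\operatorname{curl}(\nu\operatorname{curl}p)=y-y_d,$$
with the same boundary and periodicity conditions for $p$.

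We set
$$s_*=\frac1{\sqrt8},\qquad s_\sigma=\frac{\sqrt{\overline\sigma}+\sqrt{\underline\sigma}}{\sqrt{8(\overline\sigma+\underline\sigma)}}\in\Big(s_*,\frac12\Big].$$
Positive constants $c,C$ may depend on $\Omega,T,\alpha$, the coefficients, the exponents and the mesh regularity. They do not depend on the Fourier mode, the radius of a ball or the discretization parameters.

## 3. Fourier space setting

Function spaces over $\Omega$ are complex. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_U$ for the norm of $L^2(U)$. Fields on $\Omega$ are extended by zero, $B_r=B_r(0)$, and the dot product is bilinear. Let $V=H_0(\operatorname{curl},\Omega)$ with norm $\|\cdot\|_{\rm curl}$, and let
$$\mathcal D=\{v\in L^2(\Omega)^3:\operatorname{div}v=0\}=(\nabla H^1_0(\Omega))^\perp .$$
Let $A$ be the self-adjoint operator of the form $(\nu\operatorname{curl}\cdot,\operatorname{curl}\cdot)$ on $V$. It vanishes on $\nabla H_0^1(\Omega)$, and its range lies in $\mathcal D$.

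For a real field $v=\sum_{k\in\mathbb Z}v_ke^{ik\omega t}$, the norm used in [20] is
$$\|v\|_{{\rm curl},1/2}^2=T\sum_k\|v_k\|_k^2,\qquad \|v_k\|_k^2=(1+|k|\omega)\|v_k\|^2+\|\operatorname{curl}v_k\|^2 .$$
The forward problem reads
$$(A+ik\omega\sigma)y_k=u_k,\qquad k\ne0. \tag{2}$$
With $q=p/\sqrt\alpha=-\sqrt\alpha\,u$ and $\tau_k=\sqrt\alpha\,k\omega$, the optimality system reads
$$\sqrt\alpha Ay_k+i\tau_k\sigma y_k+q_k=0,\qquad \sqrt\alpha Aq_k-i\tau_k\sigma q_k-y_k=-y_{d,k},\qquad k\in\mathbb Z. \tag{3}$$
The following lemma is the stability argument of [16, 20] in complex notation.

**Lemma 1.** *Problems (2) and (3), and their Galerkin approximations in any closed subspace of $V$, are uniquely solvable. The Galerkin solutions are quasi-optimal in $\|\cdot\|_k$, uniformly in $k$ and in the subspace. If $v$ is a component of the exact solution and $g$ is the datum, then*
$$(1+|k|)^{1/2}\|v\|_k+\|Av\|\le C\|g\|. \tag{4}$$
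*The bound for the first term also holds for the Galerkin solutions.*

*Proof.* Testing the form of (2) at $y$ with $(1+i\operatorname{sgn}k)y$ gives the real part $\|\nu^{1/2}\operatorname{curl}y\|^2+|k|\omega(\sigma y,y)$. Testing the form of (3) at $(y,q)$ with
$$(y,q)+(q,-y)+\operatorname{sgn}(k)\,(iy,-iq)$$
gives the real part
$$\sum_{v\in\{y,q\}}\Big(\sqrt\alpha\,\|\nu^{1/2}\operatorname{curl}v\|^2+((1+|\tau_k|\sigma)v,v)\Big).$$
Both test maps are invertible and preserve the Galerkin spaces. Hence the lemmas of Lax–Milgram and Céa apply. The inequality $\|v\|\le C(1+|k|)^{-1/2}\|v\|_k$ gives the first bound in (4). The equations then give the second. ∎

We now introduce
$$z_k^\pm=y_k\pm q_k,\qquad a_k=1+i\tau_k\sigma .$$
Subtracting and adding the equations (3) yields the equivalent system
$$\sqrt\alpha Az_k^-+a_kz_k^+=y_{d,k},\qquad -\sqrt\alpha Az_k^++\overline{a_k}\,z_k^-=y_{d,k}. \tag{5}$$
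Thus the conditions inherited from $y_{d,k}\in\mathcal D$ are
$$\operatorname{div}(a_kz_k^+)=0,\qquad \operatorname{div}(\overline{a_k}\,z_k^-)=0. \tag{6}$$

**Theorem 1.** *Fix $k\neq0$. The solution of (3) satisfies $\operatorname{div}(\sigma y_k)=0$ for every $y_{d,k}\in\mathcal D$ if and only if $\sigma$ is constant.*

*Proof.* For constant $\sigma$ the gauge follows from (6).

Conversely, let $L=\sqrt\alpha A+i\tau_k\sigma$. Then $y_k=(I+L^*L)^{-1}y_{d,k}$, and this inverse is self-adjoint. Suppose that $(y_k,\sigma\nabla\psi)=0$ for all $y_{d,k}\in\mathcal D$ and $\psi\in H_0^1(\Omega)$. Then $(I+L^*L)^{-1}\sigma\nabla\psi=\nabla\chi$ for some $\chi\in H_0^1(\Omega)$. Since $L\nabla\chi=i\tau_k\sigma\nabla\chi$, we obtain $\sigma\nabla\chi\in D(A)$ and
$$\sigma\nabla\psi=(1+\tau_k^2\sigma^2)\nabla\chi+i\tau_k\sqrt\alpha\,A(\sigma\nabla\chi).$$
Taking the divergence shows that $\psi\mapsto\chi$ is a bijection of the real space $H_0^1(\Omega)$. Taking imaginary parts then gives $A(\sigma\nabla\chi)=0$, and hence $\operatorname{curl}(\sigma\nabla\chi)=0$, for every real $\chi\in H_0^1(\Omega)$. Choose $\chi=x_j$ on an interior ball. There $\nabla\sigma\times e_j=0$ in distributions for $j=1,2,3$. Thus $\nabla\sigma=0$ in $\Omega$. ∎

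By the first equation of (3), the gauge is equivalent to $\operatorname{div}u_k=0$. For nonconstant $\sigma$, the optimal current is therefore divergence-free only for data in a proper closed subspace of $\mathcal D$.

## 4. Local energy estimates

We use the regular decomposition [4], see also [15]. Every $z\in V$ can be written as
$$z=w+\nabla\psi,\qquad w\in H^1(\Omega)^3,\quad\psi\in H_0^1(\Omega),\qquad\|w\|_{H^1}+\|\psi\|_{H^1}\le C\|z\|_{\rm curl}. \tag{7}$$
The embedding $H^1\subset L^6$ gives $\|w\|_{B_r(x)}\le Cr\|w\|_{H^1}$. Part (i) of the next lemma is the argument of [21, 1], and part (ii) adapts [9].

**Lemma 2.** *Let $a$ be measurable with $1\le|a|\le K$, and let $z\in V$ satisfy $\operatorname{div}(az)=0$. The estimate*
$$\|z\|_{B_r(x)}\le Cr^s\|z\|_{\rm curl}\qquad(x\in\Omega,\ r>0) \tag{8}$$
*holds in the following cases.*

*(i) The function $a$ is positive, and $s\in(\frac12,1)$ is a suitable exponent depending on $\Omega$ and $K$.*

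*(ii) We have $|\arg a|\le\theta<\pi/2$ and $0<s<\frac12\cos\theta$.*

*The constant depends only on $\Omega,K,s$ and, in case (ii), on $\theta$.*

*Proof.* Assume $\|z\|_{\rm curl}=1$ and $r\le1$. By (7),
$$(a\nabla\psi,\nabla v)=-(aw,\nabla v)\qquad\text{for all }v\in H_0^1(\Omega). \tag{9}$$
Testing with $\chi^2(\psi-b)$, where $\chi$ is a cutoff function, gives the Caccioppoli inequality
$$\|z\|_{B_r(x)}\le Cr^{-1}\|\psi-b\|_{B_{2r}(x)}+Cr. \tag{10}$$
Here $b$ is any constant if $B_{2r}(x)\subset\Omega$, and $b=0$ otherwise.

(i) The datum $aw$ is bounded in $L^6$. The global De Giorgi–Nash estimate [14, Theorems 8.16 and 8.29] bounds the real and imaginary parts of $\psi$ in $C^{0,\mu}(\overline\Omega)$ for some $\mu\in(0,\frac12)$. Then (10) gives (8) with $s=\frac12+\mu$.

(ii) Put $m=2/(1-2s)>2$ and $\rho=\min\{\max\{|\psi|,1\},L\}$ for $L>1$. On the set $\{1<|\psi|<L\}$ write $\bar\psi\nabla\psi/|\psi|=X+iY$ with real vectors $X,Y$. There
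$$\nabla\psi\cdot\nabla(\rho^{m-2}\bar\psi)=\rho^{m-2}\big((m-1)|X|^2+|Y|^2+i(m-2)X\cdot Y\big).$$
The quadratic form
$$\cos\theta\,\big((m-1)|X|^2+|Y|^2\big)-(m-2)\sin\theta\,|X||Y|$$
is positive definite precisely when $1-2/m<\cos\theta$, which is our assumption. Outside that set, $\nabla\rho=0$ almost everywhere. Testing (9) with $\rho^{m-2}\psi$ and applying the inequalities of Young and Hölder, we find
$$\int_\Omega\rho^{m-2}|\nabla\psi|^2\le C\int_\Omega\rho^{m-2}|w|^2\le C\|\rho\|_{L^{3m}}^{m-2}.$$
Since $\rho^{m/2}\le1+\rho^{(m-2)/2}|\psi|$, the Sobolev inequality for $\rho^{(m-2)/2}\psi$ yields
$$\|\rho\|_{L^{3m}}^m\le C+C\|\rho\|_{L^{3m}}^{m-2}.$$
The constants do not depend on $L$, so $\|\psi\|_{L^{3m}}\le C$. Hence $\|\psi\|_{B_{2r}(x)}\le Cr^{3/2-1/m}=Cr^{1+s}$, and (10) gives (8). ∎

From now on, $s_F\in(\frac12,1)$ denotes the exponent of part (i) for $K=\overline\sigma/\underline\sigma$.

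**Theorem 2.** *Let $x\in\Omega$, $r>0$ and $Q_r=B_r(x)\times(0,T)$.*

*(i) The solution of the forward problem satisfies $\|y\|_{Q_r}\le Cr^{s_F}\|u\|_Q$.*

*(ii) For every $0<s<s_\sigma$, and in particular for $s=s_*$, the optimal state and control satisfy*
$$\|y\|_{Q_r}+\|u\|_{Q_r}\le Cr^s\|y_d\|_Q .$$

*Proof.* For (i), apply Lemma 2(i) to $y_k$ with $a=\sigma/\underline\sigma$, use (4), and sum over $k$.

For (ii), the values of $a_k$ lie in a sector whose opening $2\theta_k<\pi/2$ satisfies
$$\tan2\theta_k=\frac{|\tau_k|(\overline\sigma-\underline\sigma)}{1+\tau_k^2\overline\sigma\underline\sigma}\le\frac{\overline\sigma-\underline\sigma}{2\sqrt{\overline\sigma\underline\sigma}} .$$
Hence $\cos2\theta_k\ge2\sqrt{\overline\sigma\underline\sigma}/(\overline\sigma+\underline\sigma)$, which means $\frac12\cos\theta_k\ge s_\sigma$. Moreover, $\sup|a_k|/\inf|a_k|\le\overline\sigma/\underline\sigma$. After multiplying $a_k$ by a complex constant, we can apply Lemma 2(ii) to (6). So (8) holds for $z_k^\pm$ with a constant independent of $k$. Use (4) and sum over $k$. ∎

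## 5. Discretization

Let $\Omega$ be a polyhedron with a shape-regular, quasi-uniform family of tetrahedral meshes of maximal diameter $h$. Let $V_h\subset V$ be the lowest-order Nédélec space. Let $W_h\subset H_0^1(\Omega)$ be the space of continuous piecewise affine functions, so that $\nabla W_h\subset V_h$. The multiharmonic approximations $y_{Nh}$ and $p_{Nh}$, $N\ge1$, consist of the Galerkin solutions of (2) or (3) in $V_h$ for $|k|\le N$.

In this section and the next we make the following assumption.

**(H)** *The polyhedron $\Omega$ is convex, $\nu=1$, and $\sigma$ is locally Lipschitz in $\Omega\setminus\{0\}$ with $|\nabla\sigma(x)|\le C/|x|$.*

Thus the conductor has a single point defect. We use three standard facts for convex polyhedra.

1. Fields in $H(\operatorname{curl})\cap H(\operatorname{div})$ with vanishing tangential or normal trace embed continuously in $H^1$ [2, Theorem 2.17].
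2. The smoothed commuting projection $\Pi_h:V\to V_h$ satisfies $\|w-\Pi_hw\|\le Ch\|w\|_{H^1}$ and $\|\operatorname{curl}(w-\Pi_hw)\|\le Ch\|\operatorname{curl}w\|_{H^1}$ whenever the right-hand sides are finite [6, 11].
3. Let $P$ be the $L^2$ projection onto $\mathcal D$, and let $\mathcal D_h=V_h\cap(\nabla W_h)^\perp$. Then, by [15, Section 4],
$$\|(I-P)v_h\|\le Ch\|\operatorname{curl}v_h\|\qquad\text{for }v_h\in\mathcal D_h. \tag{11}$$

**Lemma 3.** *Assume (H), and let $a$ be one of $\sigma$, $a_k$, $\overline{a_k}$. Let $z\in D(A)$ satisfy $\operatorname{div}(az)=0$ and (8) with an exponent $s'<1$. For $0<s<s'$ there is $z_h\in V_h$ with*
$$\|z-z_h\|\le Ch^s\|z\|_{\rm curl},\qquad\|\operatorname{curl}(z-z_h)\|\le Ch\big(\|z\|_{\rm curl}+\|Az\|\big).$$

*Proof.* Write $z=w+\nabla\psi$ with $w=Pz$ and $\psi\in H_0^1(\Omega)$. The first fact gives
$$\|w\|_{H^1}\le C\|z\|_{\rm curl},\qquad\|\operatorname{curl}w\|_{H^1}\le C(\|z\|_{\rm curl}+\|Az\|).$$
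Let $\psi_h\in W_h$ be the Ritz projection of $\psi$, and put $z_h=\Pi_hw+\nabla\psi_h$. By the second fact, it remains to estimate $e=\psi-\psi_h$.

Away from the origin, $-\Delta\psi=f$ with $f=a^{-1}\nabla a\cdot z$. Since $|\nabla a|/|a|\le|\nabla\sigma|/\sigma$, we have $|f|\le C|z|/|x|$ uniformly in $k$. Let $\ell=6/(5-2s)\in(\frac65,2)$. Hölder's inequality and (8) give
$$\|f\|_{L^\ell(B_{2r}\setminus B_r)}\le Cr^{-1+3(1/\ell-1/2)+s'}\|z\|_{\rm curl}=Cr^{s'-s}\|z\|_{\rm curl}.$$
Summing over dyadic shells, we get $\|f\|_{L^\ell}\le C\|z\|_{\rm curl}$. As $C_c^\infty(\Omega\setminus\{0\})$ is dense in $H_0^1(\Omega)$, the equation $-\Delta\psi=f$ holds in $H^{-1}(\Omega)$. The Aubin–Nitsche estimate $\|e\|\le Ch\|\nabla e\|$ now yields
$$\|\nabla e\|^2=(f,e)\le\|f\|_{L^\ell}\|e\|^{s}\|e\|_{L^6}^{1-s}\le Ch^s\|z\|_{\rm curl}\|\nabla e\| .\qquad∎$$

## 6. Error estimates for the forward and optimal control problems

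**Theorem 3.** *Assume (H).*

*(i) For the forward problem and $0<s<s_F$,*
$$\|y-y_{Nh}\|_{{\rm curl},1/2}\le C(h^s+N^{-1/2})\|u\|_Q .$$

*(ii) For the optimality system and $0<s<s_\sigma$, in particular for $s=s_*$,*
$$\|y-y_{Nh}\|_{{\rm curl},1/2}+\|p-p_{Nh}\|_{{\rm curl},1/2}\le C(h^s+N^{-1/2})\|y_d\|_Q .$$

*Proof.* Let $z=y_k$ and $g=u_k$ in case (i). Let $z=z_k^\pm$ and $g=y_{d,k}$ in case (ii). By the proof of Theorem 2, Lemma 3 applies uniformly in $k$. Together with (4), it gives
$$\|z-z_h\|_k^2\le Ch^{2s}\big((1+|k|)\|z\|_{\rm curl}^2+\|Az\|^2\big)\le Ch^{2s}\|g\|^2 .$$
Quasi-optimality transfers this bound to the Galerkin error for $|k|\le N$. For $|k|>N$, (4) gives $\|z\|_k^2\le CN^{-1}\|g\|^2$. Sum over $k$. ∎

The gauge can also be imposed explicitly, which by Theorem 1 changes the optimization problem when $\sigma$ is not constant. Let $(y^g,u^g)$ minimize $\mathcal J$ over all divergence-free currents of zero time mean, with the state given by the forward problem. Let $(y^g_{Nh},u^g_{Nh})$ minimize $\mathcal J$ over all currents with modes in $\mathcal D_h$ for $1\le|k|\le N$ and no other modes, with the state given by the discrete forward problem.

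**Theorem 4.** *Assume (H), and let $0<s<s_F$. Then*
$$\|y^g-y^g_{Nh}\|_Q+\|u^g-u^g_{Nh}\|_Q\le C(h^s+N^{-1})\|y_d\|_Q .$$

*Proof.* Fix $k\ne0$. Let $R$ and $R_h$ be the exact and Galerkin solution operators of (2) on $L^2(\Omega)^3$. Let $P_h$ be the $L^2$ projection onto $\mathcal D_h$, and set $K=RP$ and $K_h=R_hP_h$. Then
$$u_k^g=(\alpha+K^*K)^{-1}K^*y_{d,k},\qquad y_k^g=Ku_k^g,$$
and the discrete modes are given by the same formulas with $K_h$. By Lemma 1, $\|K\|+\|K_h\|\le C/|k|$. This bounds the modes with $|k|>N$. The formulas are Lipschitz in $K$ on bounded sets, so it remains to show $\|K-K_h\|\le Ch^s$.

The $L^2$ projection onto $V_h$ maps $\mathcal D$ into $\mathcal D_h$. Thus $R_hP=R_hP_hP$, and
$$K-K_h=(R-R_h)P-R_hP_h(I-P).$$
The first term has norm at most $Ch^s$ by the proof of Theorem 3(i). The adjoint of $R_hP_h(I-P)$ is $(I-P)P_hR_h^*$. Since $P_h$ preserves the curl on $V_h$, (11) and Lemma 1 for the mode $-k$ bound its norm by $Ch$. ∎

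## 7. A self-similar conductor

Let $\mathbb R^3_*=\mathbb R^3\setminus\{0\}$ and $S=\{1<|x|<2\}$. Let $\mathcal M$ be the set of complex symmetric $3\times3$ matrices with positive definite real part.

**Definition 1.** A bounded measurable field $G:\mathbb R^3_*\to\mathcal M$ is *admissible* if $\operatorname{Re}G\ge cI$ and $G(2x)=G(x)$. A number $\zeta\in\mathbb C$ is an *exponent* of $G$ if there is a nonzero $\varphi\in H^1_{\rm loc}(\mathbb R^3_*)$ with
$$\operatorname{div}(G\nabla\varphi)=0\ \text{ in }\mathbb R^3_*,\qquad\varphi(2x)=2^{-1/2-\zeta}\varphi(x). \tag{12}$$

We seek a scalar field on the line $1+i\mathbb R_+$ with an exponent near $s_*$. We begin with an anisotropic one. The vector fields $X_\pm(x)=x\pm s_*\,e_3\times x$ are tangent to two families of conical spirals.

**Lemma 4.** *For small $\delta>0$, the admissible field*
$$G_\delta=I+\frac{(\delta+i)X_+X_+^T+(1+i\delta)X_-X_-^T}{\delta|x|^2}$$
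*has an exponent $\zeta_\delta$, and $\zeta_\delta\to s_*$ as $\delta\to0$.*

*Proof.* Take $\varphi=|x|^{-3/2-\zeta}(x_1+ix_2)$. Then
$$X_\pm\cdot\nabla\varphi=(-\tfrac12-\zeta\pm is_*)\varphi,\qquad\operatorname{div}\frac{X_\pm}{|x|^2}=\frac1{|x|^2},\qquad\Delta\varphi=(\zeta^2-\tfrac94)\frac{\varphi}{|x|^2}.$$
Therefore (12) holds if
$$\delta(\zeta^2-\tfrac94)+(\delta+i)\big((\zeta-is_*)^2-\tfrac14\big)+(1+i\delta)\big((\zeta+is_*)^2-\tfrac14\big)=0 .$$
Since $s_*^2=1/8$, the left-hand side at $\delta=0$ equals $(1+i)(\zeta-s_*)(\zeta+3s_*)$. The simple root $s_*$ persists for small $\delta$. ∎

**Definition 2.** Let $G^j$ and $G$ be admissible with common bounds. We write $G^j\xrightarrow{H}G$ if the following holds along every subsequence. Whenever $\varphi_j\rightharpoonup\varphi$ in $H^1_{\rm loc}(\mathbb R^3_*)$ and $\operatorname{div}(G^j\nabla\varphi_j)$ converges in $H^{-1}_{\rm loc}(\mathbb R^3_*)$, we have $G^j\nabla\varphi_j\rightharpoonup G\nabla\varphi$ in $L^2_{\rm loc}(\mathbb R^3_*)$.

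This is the local form of the H-convergence of Murat and Tartar [19]. It clearly follows from convergence almost everywhere with common bounds. The next proof uses an operator pencil, as in the theory of conical points [17].

**Lemma 5.** *Let $G^j\xrightarrow{H}G$. If an open set $U\subset\mathbb C$ contains an exponent of $G$, then it contains an exponent of $G^j$ for all large $j$.*

*Proof.* Let $H$ be the space of $v\in H^1_{\rm loc}(\mathbb R^3_*)$ with $v(2x)=v(x)$, normed by $H^1(S)$. Define $\mathcal P_G(\zeta):H\to H'$ by
$$\langle\mathcal P_G(\zeta)v,w\rangle=\int_SG\nabla(|x|^{-1/2-\zeta}v)\cdot\nabla(|x|^{-1/2+\zeta}w)\,dx .$$
For $g\in H^1(\mathbb R^3_*)$ with compact support, put $w_{\zeta,g}(x)=\sum_{l\in\mathbb Z}|2^lx|^{1/2-\zeta}g(2^lx)$. A change of variables on each shell gives
$$\langle\mathcal P_G(\zeta)v,w_{\zeta,g}\rangle=\int_{\mathbb R^3}G\nabla(|x|^{-1/2-\zeta}v)\cdot\nabla g\,dx. \tag{13}$$
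By a dyadic partition of unity, every $w\in H$ has the form $w_{\zeta,g}$. Thus $\zeta$ is an exponent exactly when $\mathcal P_G(\zeta)$ has a nontrivial kernel.

The operator $\mathcal P_G(\zeta)$ is polynomial in $\zeta$ and is a compact perturbation of a coercive operator. Hence it is Fredholm of index zero, and
$$\|v\|_H\le C\big(\|\mathcal P_G(\zeta)v\|_{H'}+\|v\|_S\big). \tag{14}$$
This holds uniformly for bounded $\zeta$ and for all $G^j$ in place of $G$. If $\mathcal P_G(0)v=0$, then testing with $\bar v$ shows that $|x|^{-1/2}v$ is constant, so $v=0$. By the analytic Fredholm theorem, the exponents are isolated.

We claim that
$$\zeta_j\to\zeta,\quad v_j\rightharpoonup v\text{ in }H,\quad\mathcal P_{G^j}(\zeta_j)v_j\to F\text{ in }H'\quad\Longrightarrow\quad\mathcal P_G(\zeta)v=F. \tag{15}$$
Indeed, let $\varphi_j=|x|^{-1/2-\zeta_j}v_j$. By (13), $\operatorname{div}(G^j\nabla\varphi_j)$ converges in $H^{-1}_{\rm loc}$. Definition 2 then allows us to pass to the limit in the integral defining the pencil.

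Choose a closed disc in $U$ centred at an exponent $\zeta_0$ of $G$ and containing no other exponent. On its boundary, $\|\mathcal P_{G^j}(\zeta)^{-1}\|\le C$ for all large $j$. Otherwise, along a subsequence, there would be boundary points $\zeta_j\to\zeta$ and unit vectors $v_j\rightharpoonup v$ with $\mathcal P_{G^j}(\zeta_j)v_j\to0$. Then $v\ne0$ by (14) and Rellich's theorem, and (15) would make $\zeta$ an exponent of $G$.

Suppose that, along a subsequence, $G^j$ has no exponent in the disc. The maximum principle gives $\|\mathcal P_{G^j}(\zeta_0)^{-1}\|\le C$. For each $F\in H'$, apply (15) to a weakly convergent subsequence of $\mathcal P_{G^j}(\zeta_0)^{-1}F$. This shows that $\mathcal P_G(\zeta_0)$ is onto. Its index is zero, so it is injective, which is a contradiction. ∎

We recall the lamination formula [19], with its short justification for complex matrices. Let $F,E\in\mathcal M$, $0<f<1$, and let $n$ be a real unit vector. Set
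$$\operatorname{Lam}(F,E;f,n)=(1-f)F+fE-f(1-f)\frac{(E-F)nn^T(E-F)}{n^T(fF+(1-f)E)n}. \tag{16}$$
Consider periodic layers of $F$ and $E$ with normal $n$, in which $E$ has volume fraction $f$. For $\xi\in\mathbb C^3$, define a field $e$ by $e=\xi-fbn$ in the layers of $F$ and $e=\xi+(1-f)bn$ in the layers of $E$, where
$$b=-\frac{n^T(E-F)\xi}{n^T(fF+(1-f)E)n}.$$
Then $e$ is a gradient with mean $\xi$. Its flux has constant normal component, hence zero divergence, and has mean $\operatorname{Lam}(F,E;f,n)\xi$. The mean of the product of $\bar e$ with the flux is $\bar\xi\cdot\operatorname{Lam}(F,E;f,n)\xi$. Therefore the matrix (16) belongs to $\mathcal M$.

Now let $G^j$ consist of such layers of period $1/j$ on an open set, with corresponding fields $e_j$, and let $\varphi_j$ be as in Definition 2. Apply the div–curl lemma to both sides of
$$G^j\nabla\varphi_j\cdot e_j=\nabla\varphi_j\cdot G^je_j .$$
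It follows that on this set every weak limit of $G^j\nabla\varphi_j$ equals $\operatorname{Lam}(F,E;f,n)\nabla\varphi$.

For $M>1$, let $\mathcal L_M$ be the set of matrices obtained from $(1+i/M)I$ and $(1+iM)I$ by finitely many applications of (16). The next lemma adds one family of fibres to a given medium.

**Lemma 6.** *Let $F_M\in\mathcal L_M$ converge to $F\in\mathcal M$ as $M\to\infty$. Let $\xi$ be a real unit vector, and let $\operatorname{Re}\beta>0$ and $\operatorname{Im}\beta>0$. Then for large $M$ there are $F_M'\in\mathcal L_M$ converging to $F+\beta\xi\xi^T$.*

*Proof.* Choose orthonormal coordinates with $\xi=e_1$. Write $1/\beta=\gamma_1-i\gamma_2$ with $\gamma_1,\gamma_2>0$, and put $f=1/(\gamma_2M)$. The matrix
$$E_M=\operatorname{Lam}\big((1+iM)I,(1+i/M)I;\gamma_1f,e_1\big)$$
equals $\operatorname{diag}(d_1,d_2,d_2)$, where
$$\frac1{d_1}=\frac{\gamma_1f}{1+i/M}+\frac{1-\gamma_1f}{1+iM},\qquad d_2=\gamma_1f(1+i/M)+(1-\gamma_1f)(1+iM).$$
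Hence $fE_M\to\operatorname{diag}(\beta,i/\gamma_2,i/\gamma_2)$.

Let $E_M'=\operatorname{Lam}(F_M,E_M;\frac12,e_2)$. Since $fF_M\to0$, formula (16) gives
$$2fE_M'\to E':=\operatorname{diag}(\beta,0,i/\gamma_2).$$
Finally, let $F_M'=\operatorname{Lam}(F_M,E_M';2f,e_3)$. By (16) again,
$$F_M'\to F+E'-\frac{E'e_3e_3^TE'}{e_3^TE'e_3}=F+\beta e_1e_1^T .\qquad∎$$

**Lemma 7.** *Let $U\subset\mathbb C$ be an open neighbourhood of $s_*$. For all large $M$ there is $\varsigma:\mathbb R^3_*\to[1/M,M]$ with $\varsigma(2x)=\varsigma(x)$ such that $(1+i\varsigma)I$ has an exponent in $U$. One may choose $\varsigma$ either with values in $\{1/M,M\}$ or smooth in $\mathbb R^3_*$.*

*Proof.* Call an admissible field piecewise constant if, up to a null set, $S$ is a finite union of disjoint open cells on each of which the field is constant. All changes below are made in $S$ and extended by dilation.

By Lemma 4, some $G_\delta$ has an exponent in $U$. Freeze $G_\delta$ on the cells of a fine grid. By Lemma 5, the resulting piecewise constant field has an exponent in $U$. Each of its values has the form $I+\beta_1\xi_1\xi_1^T+\beta_2\xi_2\xi_2^T$ with $\beta_l,\xi_l$ as in Lemma 6. Apply that lemma twice in each cell, starting from $F_M=(1+i/M)I$. By Lemma 5, for all large $M$ there is a piecewise constant field with values in $\mathcal L_M$ and an exponent in $U$.

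Fix such an $M$. Say that the two scalar matrices have depth $0$, and that a laminate of two matrices of depth at most $d-1$ has depth at most $d$. Suppose that the largest depth among the values of the field is $d\ge1$. In every cell of depth $d$, replace the value by layers of its two constituents with period $1/j$. The discussion after (16) identifies the limit fluxes in every cell, hence almost everywhere. So the new fields H-converge to the old one. For large $j$, Lemma 5 gives a piecewise constant field of depth at most $d-1$ with an exponent in $U$. After $d$ steps we reach a scalar field $(1+i\varsigma)I$ with $\varsigma\in\{1/M,M\}$.

For the smooth version, replace $\varsigma$ by $\int\varsigma(x+\varepsilon|x|\xi)\eta(\xi)\,d\xi$, where $\eta$ is a standard mollifier. This function is smooth in $\mathbb R^3_*$, has the same bounds and dilation invariance, and converges to $\varsigma$ almost everywhere as $\varepsilon\to0$. Apply Lemma 5 once more. ∎

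## 8. Sharpness for the optimal control problem

We work in the mode $k=1$ and write $a=a_1$. The function $\varphi$ in (12) serves as a dual singular function.

**Lemma 8.** *Suppose that $a$ is the restriction of an admissible scalar field with an exponent $\zeta$, where $s_0=\operatorname{Re}\zeta\in(0,\frac12)$. Then there is a bounded linear functional $\Lambda\ne0$ on $\mathcal D$ such that the solution of (5) with $y_{d,1}=g\in\mathcal D$ satisfies*
$$\|z_1^+\|_{B_r}\ge c|\Lambda(g)|r^{s_0}-Cr\|g\|\qquad\text{for all small }r.$$

*Proof.* *Step 1: the coefficient of the singularity.* Let $Z=\{z\in V:\operatorname{div}(az)=0\}$. For dyadic $r$, the scaling in (12) gives
$$\|\varphi\|_{rS}=C_1r^{1-s_0},\qquad\|\nabla\varphi\|_{rS}=C_2r^{-s_0},\qquad C_1,C_2>0. \tag{17}$$
Let $\chi\in C_c^\infty(B_2)$ equal $1$ on $B_1$, and put $\chi_r=\chi(\cdot/r)$. The flux $\int a\nabla\varphi\cdot\nabla\chi_r$ is independent of $r$ by (12). It also scales like $r^{1/2-\zeta}$, so it vanishes.

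Let $z=w+\nabla\psi\in Z$ with $w\in H^1(\Omega)^3$ and $\psi\in H_0^1(\Omega)$. For dyadic $r$ with $B_{2r}\subset\Omega$, define
$$\kappa(z)=\int a(\psi\nabla\varphi-\varphi z)\cdot\nabla\chi_r-\int\chi_r\,a\nabla\varphi\cdot w. \tag{18}$$
By (17) and summation over shells, the last integral converges absolutely and is bounded by $Cr^{1-s_0}\|w\|_{H^1}$.

The value (18) does not depend on $r$. To see this, let $\eta=\chi_r-\chi_{r'}$. Test (12) with $\eta\psi$, test $\operatorname{div}(az)=0$ with $\eta\varphi$, and subtract. The result is
$$\int a(\psi\nabla\varphi-\varphi z)\cdot\nabla\eta=\int\eta\,a\nabla\varphi\cdot w .$$

Since the flux vanishes, we may subtract from $\psi$ its mean over $rS$ in (18). Poincaré's inequality and (17) then give
$$|\kappa(z)|\le Cr^{-s_0}\big(\|z\|_{B_{2r}}+r\|w\|_{H^1}\big). \tag{19}$$
Taking $z=0$ and $r\to0$ shows that $\kappa(z)$ does not depend on the decomposition. By (7), $\kappa$ is a bounded linear functional on $Z$.

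*Step 2: $\kappa\ne0$.* Fix $r$. For $w\in C_c^\infty(B_r\setminus\{0\})^3$, let $\psi\in H_0^1(\Omega)$ solve (9). Then $z=w+\nabla\psi\in Z$ and $\|\psi\|_{H^1}+\|z\|\le C\|w\|$. If $\kappa$ vanished on $Z$, then (18) would give
$$\Big|\int a\nabla\varphi\cdot w\Big|\le C_r\|w\|$$
for all such $w$. This would imply $\nabla\varphi\in L^2(B_r)$, contrary to (17).

*Step 3: a desired state that excites the singularity.* Take $z\in Z$ with $\kappa(z)\neq0$. Since $\operatorname{Re}a=1$, the equation $(\varepsilon A+a)z_\varepsilon=az$ has a solution $z_\varepsilon\in Z\cap D(A)$ for each $\varepsilon>0$. Testing with $e=z_\varepsilon-z$ gives
$$\varepsilon\|\nu^{1/2}\operatorname{curl}e\|^2+\|e\|^2=-\varepsilon\operatorname{Re}(\nu\operatorname{curl}z,\operatorname{curl}e).$$
So $\operatorname{curl}e$ stays bounded and $\|e\|\to0$ as $\varepsilon\to0$. Hence $z_\varepsilon\rightharpoonup z$ in $Z$, and we can fix $z^+=z_\varepsilon$ with $\kappa(z^+)\ne0$.

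The operator $\sqrt\alpha A-\bar a=(\sqrt\alpha A-1)+i\tau_1\sigma$ is invertible, since its first part is self-adjoint and $\tau_1\sigma$ is bounded and uniformly positive. Define $z^-\in D(A)$ and $g$ by
$$(\sqrt\alpha A-\bar a)z^-=-(\sqrt\alpha A+a)z^+,\qquad g=\sqrt\alpha Az^-+az^+ .$$
Then $g\in\mathcal D$, and $(z^+,z^-)$ solves (5) with datum $g$. Therefore $\Lambda(y_{d,1}):=\kappa(z_1^+)$ is not the zero functional. It is bounded by (4), and the asserted inequality follows from (19). ∎

The next lemma shows that locally regular fields cannot remove the singularity. Put
$$\Phi(s)=s\,\frac{3-2s_*}{3-2s}.$$
Then $\Phi(s_*)=s_*$, and $\Phi(s)\ge s$ for $s_*\le s<1$.

**Lemma 9.** *Let $s_*\le s<1$, and suppose that $cr^s\le\|z\|_{B_r}\le Cr^{s_*}$ for all small $r$. If $R$ is small and*
$$\|v\|_{L^\infty(B_{R/2})}\le C_0R^{-3/2}\|v\|_{B_R}, \tag{20}$$
*then $\|z-v\|_{B_R}\ge c'R^{\Phi(s)}$, where $c'>0$ is independent of $R$ and $v$.*

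*Proof.* Let $d=\|z-v\|_{B_R}$ and $R\le 1$. For $r\le R/2$,
$$cr^s\le d+\|v\|_{B_r}\le Cd+C(r/R)^{3/2}R^{s_*}.$$
Choose $r=\varepsilon R^{(3-2s_*)/(3-2s)}$ with $\varepsilon\le\frac12$. The last term equals $C\varepsilon^{3/2-s}r^s$, and it can be absorbed for a small fixed $\varepsilon$. ∎

**Theorem 5.** *Let $\Omega,\nu,\alpha,T$ be as in Section 2, and let $s>1/\sqrt8$. There are a bounded, uniformly positive conductivity $\sigma$ and a bounded linear functional $\Lambda\ne0$ on $\mathcal D$ with the following properties. Let $y_d$ be divergence-free with $\Lambda(y_{d,1})\ne0$, and let $f$ be either the optimal state or the optimal control. Then, with $c>0$ depending also on $y_d$:*

*(i) For all small $r$,*
$$\|f\|_{B_r\times(0,T)}\ge cr^s .$$

*(ii) If $\Omega$ is a polyhedron, then for every family of meshes as in Section 5 and all small $h$,*
$$\inf_{v\in L^2(0,T;V_h)}\|f-v\|_Q\ge ch^s .$$

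*The conductivity can be chosen either two-valued, or smooth outside the origin with $|\nabla\sigma|\le C/|x|$. The condition on $y_d$ holds for some $y_d=g(x)\cos\omega t$ with a real divergence-free $g\in C^\infty(\overline\Omega)^3$.*

*Proof.* We may assume $s<\frac12$. Choose $s_1\in(s_*,s)$ so close to $s_*$ that $s_2=\Phi(s_1)$ satisfies $s_2\le\Phi(s_2)\le s$. Take $\varsigma$ from Lemma 7 with $U=\{0<\operatorname{Re}\zeta<s_1\}$, and set $\sigma=\varsigma/\tau_1$, so that $a=1+i\varsigma$. In the smooth case, dilation invariance gives $|\nabla\sigma|\le C/|x|$. Let $\Lambda$ be the functional of Lemma 8. That lemma and Theorem 2(ii) give
$$cr^{s_1}\le\|z_1^+\|_{B_r}\le Cr^{s_*}\qquad\text{for small }r,$$
where the constants now depend on $y_d$. By Parseval's identity, it suffices to prove the lower bounds for $f_1\in\{y_1,q_1\}$.

(i) Taking the divergence in (3), we find
$$\operatorname{div}z_1^+=\operatorname{div}(\bar ay_1)=\operatorname{div}(\bar aq_1).$$
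Write $z_1^+=w+\nabla\psi$ as in (7). Then $\Delta\psi=\operatorname{div}(\bar af_1-w)$. Let $\psi_R$ be the harmonic function in $B_R$ with the boundary values of $\psi$. The energy estimate for $\psi-\psi_R$ yields
$$\|z_1^+-\nabla\psi_R\|_{B_R}\le C\|f_1\|_{B_R}+CR .$$
The field $\nabla\psi_R$ satisfies (20) by the mean value property. By Lemma 9, the left-hand side is at least $cR^{s_2}$. Since $s_2<1$, it follows that $\|f_1\|_{B_R}\ge cR^{s_2}$ for small $R$. This proves (i).

(ii) We also have $\|f_1\|_{B_r}\le Cr^{s_*}$ by Theorem 2. Every element that meets $B_h$ lies in $B_{2h}$. By the inverse inequality, every $v_h\in V_h$ therefore satisfies (20) with $R=2h$. Lemma 9, applied to $f_1$ with the exponent $s_2$, gives
$$\|f_1-v_h\|\ge ch^{\Phi(s_2)}\ge ch^s .$$

It remains to find a smooth desired state. Given $g\in\mathcal D$, choose $g_j\in C_c^\infty(\mathbb R^3)^3$ converging to $g$ in $H(\operatorname{div},\Omega)$. Multiply $\operatorname{div}g_j$ by a smooth cutoff equal to $1$ on $\overline\Omega$, supported so close to $\overline\Omega$ that the product $d_j$ tends to $0$ in $L^2(\mathbb R^3)$. Let $\Delta^{-1}$ denote the Newtonian potential. The fields $g_j-\nabla\Delta^{-1}d_j$ are smooth, are divergence-free in $\Omega$, and converge to $g$ in $L^2(\Omega)^3$. Thus $\Lambda$ is nonzero on some smooth element of $\mathcal D$, and hence on its real or imaginary part. ∎

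By Theorems 3 and 5, the largest spatial order that holds for the optimality system under (H) is exactly $1/\sqrt8$. The lower bound concerns the best approximation in $L^2(Q)$. It therefore applies for every truncation index $N$, and to every guaranteed majorant of the error in $\|\cdot\|_{{\rm curl},1/2}$.

**Remark 1.** The usual separation of variables at a conical point does not reveal this effect. Suppose that $\sigma$ is homogeneous of degree zero and that $|x|^{-1/2-\zeta}Y(x/|x|)$ is a nonzero solution of $\operatorname{div}(a\nabla\varphi)=0$. Integration over the unit sphere gives
$$(\zeta^2-\tfrac14)\int a|Y|^2=\int a|\nabla Y|^2 .$$
Both integrals lie in the closed first quadrant. Hence $\operatorname{Re}\zeta^2\ge\frac14$, and so $|\operatorname{Re}\zeta|\ge\frac12$. Our conductor escapes this argument because it also varies in the radial direction.

## 9. Conclusions and outlook

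For variable conductivity, a divergence-free desired state imposes the complex conditions (6) on the optimal pair, and the Coulomb gauge generally fails. As a result, the optimal state can concentrate more strongly than any gauged forward solution in the same conductor. Under (H), the worst-case order of lowest-order edge elements on quasi-uniform meshes is $1/\sqrt8$. The forward problem and the explicitly gauged control problem, both with currents of zero time mean, retain an order above $1/2$.

The number $1/\sqrt8$ is sharp over all contrasts. By Theorem 2, it can be approached only as $\overline\sigma/\underline\sigma\to\infty$, and our examples have structure on infinitely many scales. We have not determined the optimal exponent for a prescribed contrast, or the smallest contrast at which it falls below $1/2$. These questions, and the behaviour of graded or adaptive meshes for such conductors, are left for future work.
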